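# Online Two-stage Stochastic Optimization with Arbitrarily Many Constraints: Minimax Regret without Adversarial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online two-stage stochastic optimization over $T$ periods, with an unknown stationary distribution and a possibly infinite family of long-term constraints. The standard approach prices the constraints with an adversarial learner and inherits its regret. That regret is of order $\sqrt{T\log m}$ for $m$ constraints and can be linear for simple infinite families. We show that the minimax regret against the optimal dynamic policy is instead given by ordinary Rademacher complexity, up to absolute constants. In particular, for online allocation with hard capacities proportional to $T$, every family of consumption patterns with VC dimension $d\ge2$ has minimax regret $\Theta(\min\{\sqrt{dT},T\})$, whatever the number of resources or of options per request. The optimal algorithm re-solves on random halves of the past data and keeps no prices. In contrast, every policy that sees requests only through Lagrangian best responses has linear regret on a family of VC dimension one.

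## 1. Introduction

Many operational decisions are taken in two steps: a commitment is made before demand is known, and a recourse action follows once it is seen. Jiang (2023) introduced a repeated version of this problem, in which $T$ periods are linked by long-term constraints and the demand distribution is unknown. His algorithm assigns one adversarial learner to the first-stage decision and another to the constraint prices. The regret bound is the sum of the two adversarial regrets, and $m$ constraints contribute $\sqrt{T\log m}$.

The input of this problem is i.i.d., yet its complexity is being measured against an adversary. This paper asks whether that is necessary, and what a given family of constraints really costs.

The question matters when the constraints are numerous but structured. In a reservation system, a request offers a menu of time intervals, and capacity must hold at every instant. In a service system, one may limit, for every halfspace, the fraction of periods whose performance vector falls in it. Both families have small VC dimension. Against an adversary, however, both are unlearnable, because the adversary can run a binary search over the constraints (Littlestone 1988). The adversarial reduction then gives only a linear bound.

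Classical uniform convergence does not settle the question either. The policy chooses the consumption vectors, so they are not an i.i.d. sample. Moreover, the decision rules can be far more complex than the constraints. For example, the patterns $\mathbf 1-e_j$ have VC dimension one, but a menu $\{\mathbf 1-e_j:j\in A\}$ has an option that avoids resource $i$ exactly when $i$ lies in the arbitrary set $A$.

### 1.1. Our Approach and Results

Let $\mathfrak R_T$ and $\mathfrak F_T$ be the ordinary, non-sequential Rademacher complexities of the constraints and of the first-stage decision. They are defined in Section 2.

Our main result (Theorem 1) is an algorithm with regret $O(\mathfrak R_T+\mathfrak F_T)$. We call it *Subsampled Re-solving* (SR). It solves the offline problem on the current request together with a random half of the recent requests, and follows what that solution does with the current request. A single such rule need not be nearly feasible on new requests. The average over all halves is nearly feasible, because its consumption on the held-out requests *equals* the average consumption of the offline solutions. Given the half used for solving, the held-out outcomes are independent, so no sequential complexity appears.

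We then prove a matching lower bound for every convex symmetric geometry (Theorem 2). The benchmark is the optimal online policy that knows the distribution, so the bound measures the cost of learning alone. For hard packing constraints, the two theorems give minimax regret $\Theta(\min\{\sqrt{dT},T\})$ for every pattern family of VC dimension $d\ge2$ (Corollaries 1 and 2). Thus sublinear regret is possible exactly when the VC dimension is finite. For the reservation problem the regret is $O(\sqrt T)$.

The improvement cannot come from a better analysis of the adversarial framework. Theorem 3 shows that every policy driven by Lagrangian best responses has regret at least $T/8$ on a family with $d=1$, however it updates its prices.

Finally, the upper bound survives corruptions that are independent across periods (Theorem 4). With no first stage and a penalty for violations, it also holds under arbitrary non-stationarity, given one sample per period (Theorem 5).

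### 1.2. Other Related Literature

Adversarial learning of prices underlies Agrawal and Devanur (2015), Gupta and Molinaro (2016), Devanur et al. (2019), Balseiro et al. (2023b) and Hu et al. (2024). The best possible adversarial regret is a sequential Rademacher complexity (Rakhlin et al. 2015). Several of these papers give multiplicative guarantees, which are sharper than our additive ones when budgets are much smaller than $T$. The $\log m$ lower bounds of Agrawal et al. (2014) and Devanur et al. (2019) concern particular families and an offline benchmark.

Zong and Jiang (2026) obtain regret independent of $m$ by restricting prices to finitely many basis functions. They measure violation only against those functions, whereas we enforce every constraint. Lazaric and Munos (2009) show that VC dimension controls online prediction when the features are i.i.d. In our problem the analogue of the feature is chosen by the policy.

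The closest algorithm is that of Kesselheim et al. (2014), who re-solve with all past requests and follow the primal solution. Letting a real request take the place of a sample is an idea of Faw et al. (2026), who study the single-sample model considered earlier by Balseiro et al. (2023a). Both analyses take a union bound over resources. Our hold-out identity is related to the leave-one-out argument of Haussler et al. (1994).

Averaging over subsamples is bagging (Breiman 1996). Our treatment of the first stage adapts the stability of bagging (Soloff et al. 2024) and the link between stability and generalization (Shalev-Shwartz et al. 2010). Our contribution concerns the constraints. Theorem 3 is in the spirit of the oracle lower bound of Klein and Young (2015).

### 1.3. Road Map

Section 2 sets up the model, and Section 3 presents and analyzes SR. Section 4 proves the lower bound. Section 5 treats price-based policies, and Section 6 treats non-stationary input. Proofs not given in the main body are in the appendices.

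## 2. Problem Formulation

The constraints are indexed by a finite or countable set $I$, and $m=|I|$. Each period $t\in[T]$ has three steps.

1. The policy chooses a first-stage decision $c_t\in\mathcal C\subset\mathbb R^q$.
2. A type $\theta_t$ is drawn from an unknown distribution $P$, independently of the past. Its functions and feasible sets are revealed.
3. The policy chooses $x_t\in\mathcal K(\theta_t,c_t)$. This produces the *outcome* $z_t=z_{\theta_t}(c_t,x_t)$, where $z_\theta=(f_\theta,v_\theta)$ consists of a cost $f_\theta\in\mathbb R$ and a constraint vector $v_\theta\in\ell_\infty(I)$.

We consider two objectives.

**The penalized model.** Fix a nonempty bounded convex set $\Lambda\subset\ell_1(I)$ and put
$$\Phi(v)=\sup_{\lambda\in\Lambda}\langle\lambda,v\rangle,\qquad \Psi(f,v)=f+\Phi(v).$$
A policy $\pi$ pays $\mathsf{ALG}(\pi)=\mathbb E\,\Psi(\sum_t z_t)$. Penalties for violating packing or covering constraints have this form. The function $\Psi$ is subadditive and positively homogeneous, and it satisfies Jensen's inequality.

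**The packing model.** This is the main model of Jiang (2023). A decision consumes $g_\theta(c,x)\in[0,1]^I$, and $|f_\theta|\le1$. On every sample path we require
$$\sum_{t=1}^T g_{t,i}\le T\beta_i\quad\text{for all }i\in I,$$
where $0<\beta_{\min}\le\beta_i\le1$. A null action for the two stages, with $f=0$ and $g=0$, is always available. We set $v_i=g_i/\beta_i-1$ and $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1\}$. A feasible policy pays no penalty, so $\mathsf{ALG}(\pi)$ is its expected cost.

In both models,
$$\mathsf{Regret}(\pi,T)=\mathsf{ALG}(\pi)-\mathsf{ALG}^*,$$
where $\mathsf{ALG}^*$ is the infimum over feasible non-anticipating policies that know $P$. When $\mathcal C$ is a single point, we take $q=0$ and speak of *online allocation*.

**Assumption 1.**

- a. (convexity) $\mathcal C$ is compact and convex, and every $\mathcal K(\theta,c)$ is nonempty. The set $\{(c,x):c\in\mathcal C,\ x\in\mathcal K(\theta,c)\}$ is a compact convex subset of a Euclidean space. On it, $f_\theta+\langle\lambda,v_\theta\rangle$ is continuous and convex for every $\lambda\in\Lambda$.
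- b. (boundedness) Costs are uniformly bounded, and all constraint vectors lie in a bounded set $\mathcal V$.
- c. (subgradients) For all $\theta$ and $\lambda\in\Lambda$, the function
$$L_\theta(c,\lambda)=\min_{x\in\mathcal K(\theta,c)}\{f_\theta(c,x)+\langle\lambda,v_\theta(c,x)\rangle\}$$
has, at every $c\in\mathcal C$, a subgradient in a fixed bounded set $\mathcal U$.

Condition c is the gradient bound that Jiang (2023) uses for online gradient descent. We take all maps and choices of minimizers to be measurable, which is automatic for countably many types. Expectations of vectors are coordinatewise.

A *static rule* is a point $c\in\mathcal C$ together with a map $\theta\mapsto x(\theta)\in\mathcal K(\theta,c)$. The per-period fluid value is
$$\mathsf{opt}=\inf_{c,\,x(\cdot)}\Psi\big(\mathbb E_{\theta\sim P}\,z_\theta(c,x(\theta))\big).$$

**Lemma 1 (folklore).** *If $(c,x)$ is a random feasible decision and $c$ is independent of $\theta\sim P$, then $\Psi(\mathbb E z_\theta(c,x))\ge\mathsf{opt}$. Moreover, $\mathsf{ALG}^*\ge T\cdot\mathsf{opt}$.*

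With independent uniform signs $\varepsilon_j$, define
$$\mathfrak R_n=\sup_{v_1,\dots,v_n\in\mathcal V}\mathbb E\,\Phi\Big(\sum_j\varepsilon_jv_j\Big),\qquad \mathfrak F_n=\sup_{u_1,\dots,u_n\in\mathcal U}\mathbb E\max_{c\in\mathcal C}\sum_j\varepsilon_j\langle u_j,c\rangle .$$
The vectors are fixed before the signs are drawn. In the sequential versions, which govern adversarial learning, each vector may depend on the earlier signs.

**Lemma 2 (standard).**

*(a) Each of the sequences $r_n=\mathfrak R_n$ and $r_n=\mathfrak F_n$ is nonnegative, nondecreasing and subadditive. Also, $r_n\le2\sqrt{n/N}\,r_N$ for $n\le N$.*

*(b) Any $n$ or fewer independent random outcomes satisfy $\mathbb E\,\Psi\big(\pm\sum_j(z_j-\mathbb Ez_j)\big)\le2\mathfrak R_n$.*

## 3. Online Algorithm for the Stationary Setting

Our only subroutine is an offline solver. Given a list of types $S=(\vartheta_1,\dots,\vartheta_n)$ and a set $J\subseteq[n]$, it solves
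$$\mathsf{val}(J;S)=\min_{c\in\mathcal C,\ x_j\in\mathcal K(\vartheta_j,c)}\ \Psi\Big(\sum_{j\in J}z_{\vartheta_j}(c,x_j)\Big).\tag{1}$$
The minimum exists because the objective is lower semicontinuous on a compact set. Ties may be broken by any fixed rule that depends only on $J$ and $S_J=(\vartheta_j)_{j\in J}$. Write $c(J;S)$ for the resulting first-stage decision and $z_j(J;S)$ for the outcome of type $j\in J$. We abbreviate $J\cup\{s\}$ to $J+s$.

**Following an averaged offline solution.** The current type takes the place of a random past type. Offline solutions that include it give a target outcome. The first-stage decision must be made earlier, so it comes from the same subproblems without that type. The second stage then moves as close to the target as it can.

> **Algorithm 1: Subsampled Re-solving (SR).**
>
> Epoch $k\ge0$ consists of the periods $2^k\le t<2^{k+1}$. For $k\ge1$, let $S$ list the $n=2^{k-1}$ types of the previous epoch. For $k=0$, let $n=1$ and let $S$ hold a placeholder, which is never read. Put $M=\max\{1,16qn\}$. In each period $t$ of the epoch:
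>
> 1. Draw $s$ uniformly from $[n]$, and independent uniform subsets $J_1,\dots,J_M$ of $[n]\setminus\{s\}$.
> 2. Choose $c_t=\frac1M\sum_l c(J_l;S)$.
> 3. Observe $\theta_t$, and let $S'$ be $S$ with entry $s$ replaced by $\theta_t$. Compute the target $\tilde z_t=\frac1M\sum_l z_s(J_l+s;S')$.
> 4. Choose $x_t\in\mathcal K(\theta_t,c_t)$ to minimize $\Psi(z_{\theta_t}(c_t,x)-\tilde z_t)$.
>
> In the packing model, switch permanently to the null action once some resource has less than one unit left.

SR uses no step size or regularizer, and it needs no knowledge of $\mathcal U$ or $\mathcal V$. In online allocation it computes one offline solution per period.

The next two lemmas concern one period, without the stopping rule. We regard the placeholder as a draw from $P$. The symbol $\mathbb E_J$ averages over a uniform subset $J$ of $[n]$.

**Lemma 3 (the target is nearly optimal).** $\ \mathbb E\,\Psi(\mathbb E[\tilde z_t\mid S])\le\mathsf{opt}+8\mathfrak R_n/n$.

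*Proof.* For $s\notin J$, let $y_s(J)=z_s(J+s;S)$. This is the outcome that the held-out type $\vartheta_s$ would receive if it alone were added to $J$. Let $\bar y_s(J)=\mathbb E[y_s(J)\mid S_J]$. The new type has the same law as the one it replaces, and $s\notin J$ has probability $1/2$. Hence
$$\mathbb E[\tilde z_t\mid S]=\frac2n\,\mathbb E_J\sum_{s\notin J}\bar y_s(J).\tag{2}$$
The map $(J,s)\mapsto(J+s,s)$ is a bijection from pairs with $s\notin J$ to pairs with $s\in J$. This gives the hold-out identity
$$\mathbb E_J\sum_{s\notin J}y_s(J)=\mathbb E_J\sum_{s\in J}z_s(J;S).$$
By subadditivity and Jensen's inequality,
$$\Psi\Big(\mathbb E_J\sum_{s\notin J}\bar y_s(J)\Big)\le\mathbb E_J\,\mathsf{val}(J;S)+\mathbb E_J\,\Psi\Big(\sum_{s\notin J}\big(\bar y_s(J)-y_s(J)\big)\Big).$$
Given $J$ and $S_J$, each $y_s(J)$ is a function of $\vartheta_s$ alone. These outcomes are therefore conditionally independent, however complicated the solver is. Lemma 2(b) yields
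$$\mathbb E\,\Psi\Big(\mathbb E_J\sum_{s\notin J}\bar y_s(J)\Big)\le\mathbb E\,\mathbb E_J\,\mathsf{val}(J;S)+2\mathfrak R_n.\tag{3}$$
Every static rule is feasible in (1). Applying Lemma 2(b) to its outcomes and taking the infimum over rules gives
$$\mathbb E\,\mathsf{val}(J;S)\le|J|\cdot\mathsf{opt}+2\mathfrak R_n.\tag{4}$$
Combine (2)–(4) with $\mathbb E_J|J|=n/2$. ∎

**Lemma 4 (the target is nearly attained).** $\ \mathbb E\,\Psi(z_t-\tilde z_t)\le3\mathfrak F_n/n$.

*Proof.* Write $\tilde z_t=(\tilde f,\tilde v)$, $\tilde c=\frac1M\sum_lc(J_l+s;S')$ and $H(y)=\sup_{u\in\mathcal U}\langle u,y\rangle$. Sion's (1958) theorem allows a minimum over a compact convex set to be exchanged with a supremum over a convex set when the function is continuous and convex–concave. Thus
$$\Psi(z_t-\tilde z_t)=\sup_{\lambda\in\Lambda}\{L_{\theta_t}(c_t,\lambda)-\tilde f-\langle\lambda,\tilde v\rangle\}.$$
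Fix $\lambda$ and a subgradient $u\in\mathcal U$ at $c_t$. Then
$$\tilde f+\langle\lambda,\tilde v\rangle\ge\frac1M\sum_lL_{\theta_t}\big(c(J_l+s;S'),\lambda\big)\ge L_{\theta_t}(c_t,\lambda)+\langle u,\tilde c-c_t\rangle .$$
Hence $\Psi(z_t-\tilde z_t)\le H(c_t-\tilde c)$.

Let $\varepsilon_s(J)=1$ if $s\notin J$, and $-1$ otherwise. Since $c(J_l;S)=c(J_l;S')$, the vector $c_t-\tilde c$ is, given $(s,S')$, an average of $M$ i.i.d. vectors with mean
$$\delta_s(S')=2\,\mathbb E_J[\varepsilon_s(J)\,c(J;S')].$$
For every list $S'$,
$$\sum_{s=1}^nH(\delta_s(S'))=2\sup_{u_1,\dots,u_n\in\mathcal U}\mathbb E_J\sum_s\varepsilon_s(J)\langle u_s,c(J;S')\rangle\le2\mathfrak F_n.\tag{5}$$
Given $s$, the list $S'$ has the law of $S$. Therefore $\mathbb EH(\delta_s(S'))\le2\mathfrak F_n/n$.

It remains to bound the sampling error in the seminorm $\|y\|=\sup_{u\in\mathcal U}|\langle u,y\rangle|$. The set $\mathcal C$ has diameter $2\mathfrak F_1$ in this seminorm. By John's theorem there is a Euclidean seminorm with $|y|\le\|y\|\le\sqrt q\,|y|$. A variance computation and Lemma 2(a) give
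$$\mathbb E\|c_t-\tilde c-\delta_s(S')\|\le2\mathfrak F_1\sqrt{q/M}\le\frac{\mathfrak F_1}{2\sqrt n}\le\frac{\mathfrak F_n}{n}.$$
Adding the two bounds proves the lemma. ∎

**Theorem 1.** *Under Assumption 1, SR satisfies*
$$\mathsf{Regret}(\mathrm{SR},T)\le126\,\mathfrak R_T+42\,\mathfrak F_T$$
*in the penalized model. In the packing model, SR is feasible on every sample path, and the same bound holds with $1/\beta_{\min}$ added.*

*Proof of Theorem 1.* Run the algorithm without its stopping rule, and let $\tau\le T$ be any stopping time. We show that
$$\mathbb E\Big[\Psi\Big(\sum_{t\le\tau}z_t\Big)-\tau\cdot\mathsf{opt}\Big]\le126\,\mathfrak R_T+42\,\mathfrak F_T.\tag{6}$$

Given the history before epoch $k$, the outcomes in that epoch are i.i.d. with mean $\mu_k=\mathbb E[z_t\mid S]$. Lemma 1 gives $\Psi(\mu_k)\ge\mathsf{opt}$. Also,
$$\Psi(\mu_k)\le\Psi(\mathbb E[\tilde z_t\mid S])+\mathbb E[\Psi(z_t-\tilde z_t)\mid S].$$
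Lemmas 3 and 4 therefore give $\mathbb E\Psi(\mu_k)-\mathsf{opt}\le(8\mathfrak R_n+3\mathfrak F_n)/n$.

Let $X_{k,t}$ be the sum of $z_{t'}-\mu_k$ over the periods $t'\le t$ of epoch $k$. The epoch has at most $2^k$ periods. Subadditivity and $\Psi(\mu_k)\ge\mathsf{opt}$ give
$$\Psi\Big(\sum_{t\le\tau}z_t\Big)-\tau\cdot\mathsf{opt}\le\sum_{k:\,2^k\le T}\Big[2^k\big(\Psi(\mu_k)-\mathsf{opt}\big)+\Psi(X_{k,\tau})\Big].$$
The process $X_{k,t}$ is a martingale in $t$, so $\Psi(X_{k,t})$ is a submartingale. By optional stopping and Lemma 2(b),
$$\mathbb E\Psi(X_{k,\tau})\le\mathbb E\Psi(X_{k,T})\le2\mathfrak R_{2^k}.$$
Since $n\le2^k\le2n$, epoch $k$ contributes at most $18\mathfrak R_{2^k}+6\mathfrak F_{2^k}$ in expectation. Lemma 2(a) gives $\sum_{k:2^k\le T}r_{2^k}\le2r_T/(1-2^{-1/2})\le7r_T$ for both sequences. This proves (6).

For the penalized model, take $\tau=T$ and use Lemma 1.

For the packing model, let $\tau$ be the number of periods before the switch to the null action. Each of them starts with at least one unit of every resource, so SR is feasible. If $\tau<T$, some $i$ has $\sum_{t\le\tau}g_{t,i}>T\beta_i-1$. Hence
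$$\Phi\Big(\sum_{t\le\tau}v_t\Big)\ge T-\tau-1/\beta_{\min},$$
which also holds when $\tau=T$ because $\Phi\ge0$. Since $\mathsf{opt}\ge-1$,
$$\sum_{t\le\tau}f_t-T\cdot\mathsf{opt}\le\sum_{t\le\tau}f_t-\tau\cdot\mathsf{opt}+(T-\tau)\le\Psi\Big(\sum_{t\le\tau}z_t\Big)-\tau\cdot\mathsf{opt}+\frac1{\beta_{\min}}.$$
Now apply (6) and Lemma 1. ∎

For $m$ packing constraints, $\mathfrak R_T=O(\sqrt{T\log(2m)}/\beta_{\min})$, so Theorem 1 recovers the known dependence on $m$.

To go further, call a set $\mathcal G\subseteq\{0,1\}^I$ that contains $\mathbf 0$ a *pattern family*. Its VC dimension is the largest $d$ for which there are $g^1,\dots,g^d\in\mathcal G$ such that $(g^1_i,\dots,g^d_i)$ takes all $2^d$ values as $i$ varies. It is at most $\log_2m$. For time intervals it is at most $2$, and for halfspace constraints in $\mathbb R^k$ it is at most $k+1$.

**Corollary 1.** *In the packing model, suppose all consumption vectors lie in the convex hull of a pattern family of VC dimension at most $d$, where $d\ge1$. Suppose $\mathcal C$ has Euclidean diameter $F$ and $\|u\|_2\le G$ on $\mathcal U$. Then*
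$$\mathsf{Regret}(\mathrm{SR},T)=O\big(\sqrt{dT}/\beta_{\min}+GF\sqrt T\big).$$

*Proof.* Cauchy–Schwarz gives $\mathfrak F_T\le GF\sqrt T$. Dudley's bound for VC classes states that $\mathbb E\sup_i|\sum_{t\le T}\varepsilon_tg^t_i|\le C\sqrt{dT}$ for all $g^1,\dots,g^T\in\mathcal G$, with $C$ absolute (Vershynin 2018, Section 8.3). By convexity it extends to the convex hull. Hence $\mathfrak R_T\le C\sqrt{dT}/\beta_{\min}+\sqrt T$. ∎

Online allocation with finite menus of indivisible options is also covered. Run SR on the convex hulls of the menus, and draw an option at random with the prescribed mean. Within an epoch the outcomes remain conditionally i.i.d. with mean $\mu_k$, so the proof of Theorem 1 is unchanged.

## 4. A Matching Lower Bound for Every Constraint Family

Demand fluctuations cost about $\mathfrak R_T$ relative to the fluid value. This alone gives no lower bound on regret, because the policy that knows $P$ suffers the same fluctuations. We must show that *not knowing* $P$ costs a further $\Omega(\mathfrak R_T)$.

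**Theorem 2.** *There are absolute constants $\kappa>0$ and $T_0$ with the following property. Let $T\ge T_0$, let $\mathcal C$ and $\Lambda$ be as in Section 2, and let $\mathcal U$ and $\mathcal V$ be bounded, convex and symmetric about the origin. Then there is a finite set of types satisfying Assumption 1 such that every policy $\pi$ has, for some $P$,*
$$\mathsf{Regret}(\pi,T)\ge\kappa\,(\mathfrak R_T+\mathfrak F_T)$$
*in the penalized model. Hence the minimax regret is $\Theta(\mathfrak R_T+\mathfrak F_T)$.*

We plant a hidden drift in the constraints and let the policy buy a small hedge in every period. The hedge is priced so that it pays off only for a policy that knows the drift. The next lemma supplies a suitable random drift.

**Lemma 5.** *There is an absolute constant $\alpha\in(0,1)$ such that the following holds for every $N$. There are $v_1,\dots,v_N\in\mathcal V$ and i.i.d. symmetric, finitely supported $\sigma_1,\dots,\sigma_N\in[-1,1]$ for which $D=\sum_j\sigma_jv_j$ and $R=\mathbb E\Phi(D)$ satisfy:*

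*(a) $R\ge\alpha\mathfrak R_N$.*

*(b) $\mathbb E\Phi(D+D')\le\frac32R$ for an independent copy $D'$ of $D$.*

*(c) If $k=T/N\ge1$ and $j_1,\dots,j_T$ are independent uniform indices, independent of $\sigma$, then $Y=\sum_t\sigma_{j_t}v_{j_t}$ satisfies $\mathbb E\Phi(Y-kD)\le6\sqrt k\,\mathfrak R_N$.*

*Proof of Theorem 2.* It suffices to prove the two terms separately. The term $\mathfrak F_T$ follows from a standard argument, given in Appendix B. We prove the term $\mathfrak R_T$.

**The instance.** Let $N=\lfloor(\alpha/96)^2T\rfloor$, $k=T/N$ and $\gamma=1/(16N)$, and apply Lemma 5. Draw $\sigma$ once and hide it. The type in period $t$ is $(j_t,\sigma_{j_t})$, with $j_t$ uniform in $[N]$. The first stage has no effect. The second-stage decision is a hedge
$$a\in A=\Big\{\gamma\sum_jb_jv_j:\ |b_j|\le1\Big\}.$$
Its outcome is $\frac12\big(h(a),\ \sigma_{j_t}v_{j_t}+a\big)$, where
$$h(a)=\mathbb E\,\Phi(\gamma D'-a).$$
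The function $h$ is convex and the constraint vector lies in $\mathcal V$, so Assumption 1 holds. We drop the factor $\frac12$ from now on. Only the span of the $v_j$ matters, so we may treat $\Lambda$ as a compact convex set of functionals on that span.

**A common multiplier for both policies.** Define the concave function
$$w(\lambda)=\min_{a\in A}\{h(a)+\langle\lambda,a\rangle\}.$$
On $\Lambda$ we have $0\le w\le\gamma R$. The upper bound comes from $a=0$, and the lower bound from $h(a)\ge-\langle\lambda,a\rangle$.

Let $\mathcal H_t$ be generated by the first $t$ types, and let $V$ be the average of $\mathsf{ALG}^*$ over $\sigma$. The probability space is finite, so the minimax theorem gives
$$V=\max_\lambda\Big\{\mathbb E\langle\lambda,Y\rangle+\sum_t\mathbb E\,w\big(\mathbb E[\lambda\mid\sigma,\mathcal H_t]\big)\Big\},\tag{7}$$
where $\lambda$ ranges over $\Lambda$-valued random variables. Fix a maximizer $\lambda$, and put $\lambda_t=\mathbb E[\lambda\mid\sigma,\mathcal H_t]$ and $\bar\lambda_t=\mathbb E[\lambda\mid\mathcal H_t]$.

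Since $\Phi\ge\langle\lambda,\cdot\rangle$, a policy that does not know $\sigma$ pays at least $\mathbb E\langle\lambda,Y\rangle+\sum_t\mathbb Ew(\bar\lambda_t)$. Its regret, averaged over $\sigma$, is thus at least
$$\sum_{t=1}^T\big(\mathbb Ew(\bar\lambda_t)-\mathbb Ew(\lambda_t)\big).\tag{8}$$
Every term is nonnegative by Jensen's inequality.

**The multiplier is aligned with the drift.** Let $\rho=\mathbb E\langle\lambda,D\rangle$. In (7), try a multiplier that depends only on $\sigma$ and attains $\Phi(D)$. Since $\mathbb E[Y\mid\sigma]=kD$ and $w\ge0$, this gives $V\ge kR$. On the other hand, Lemma 5(c) and $w\le\gamma R$ give
$$V\le k\rho+6\sqrt k\,\mathfrak R_N+kR/16.$$
As $\sqrt k\ge96/\alpha$, Lemma 5(a) now implies $\rho\ge\frac78R$.

**The gap in early periods.** The hedge $a=-\gamma D$ and Lemma 5(b) give
$$\mathbb Ew(\lambda_t)\le\gamma\big(\mathbb E\Phi(D+D')-\rho\big)\le\tfrac58\gamma R.$$

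Next, let $a$ be an $\mathcal H_t$-measurable minimizer in $w(\bar\lambda_t)$. Let $D_{\rm seen}$ be the part of $D$ on the indices seen by period $t$. Obtain $\hat D$ from $D$ by resampling the coefficients on those indices. Given $\mathcal H_t$, the vector $\hat D$ has the law of $D'$. Therefore
$$\mathbb Ew(\bar\lambda_t)=\mathbb E\big[\Phi(\gamma\hat D-a)+\langle\lambda,a\rangle\big]\ge\gamma\,\mathbb E\langle\lambda,\hat D\rangle=\gamma\big(\rho-\mathbb E\langle\lambda,D_{\rm seen}\rangle\big)\ge\gamma(\rho-\mathfrak R_t).$$
The last step holds because at most $t$ indices have been seen, and they are independent of $\sigma$.

For $t\le t_0=\lfloor(\alpha/16)^2N\rfloor$, Lemma 2(a) gives $\mathfrak R_t\le R/8$, so $\mathbb Ew(\bar\lambda_t)\ge\frac68\gamma R$. Hence (8) is at least $t_0\gamma R/8$.

For $T\ge T_0$, the ratio $t_0/N$ is bounded below and $k$ is bounded above by positive absolute constants. Finally, $R\ge\alpha\mathfrak R_N\ge\alpha\mathfrak R_T/\lceil k\rceil$ by subadditivity. ∎

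Appendix B embeds this instance into the packing model, which gives the following characterization.

**Corollary 2.** *Let $\mathcal G$ be any pattern family of VC dimension $d\in[2,\infty]$, and let $T\ge T_0$. Consider online allocation in the packing model, with consumption vectors in the convex hull of $\mathcal G$ and all $\beta_i\ge1/4$. The minimax regret over these instances is*
$$\Theta\big(\min\{\sqrt{dT},\,T\}\big).$$

## 5. Limits of Price-based Policies

We now show that the adversarial framework cannot attain Corollary 1. Consider online allocation in the packing model, with each request given as a menu of options. A *response* to a price vector $\lambda\in\mathbb R^m_{\ge0}$ is an option that minimizes $f+\langle\lambda,g\rangle$.

A policy is *$Q$-price-based* if it sees requests only through responses to at most $Q$ price vectors per period, and implements a convex combination of responses and the null action. Its prices may be any randomized function of earlier responses. With $Q=1$, this includes the Doubly Adversarial Learning algorithm of Jiang (2023) with any dual learner and scaling factor. It also includes dual mirror descent with any regularizer.

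**Theorem 3.** *For all $T$ and $Q$ there is a set of instances with $\log m=O(QT\log(2QT))$, $\beta_i=1/2$ and a common optimal value, whose consumption vectors lie in the convex hull of a pattern family of VC dimension one. Every feasible $Q$-price-based policy has regret at least $T/8$ on one of them.*

SR has regret $O(\sqrt T)$ on all these instances, by Corollary 1.

*Proof of Theorem 3.* Let $N=QT$, let $r$ be the least positive integer with $2^r\ge64N^2r$, and put $K=Nr$ and $m=2^K$. Draw a hidden resource $i^*$ uniformly from $[m]$. For $0\le k\le K$, let $[a_k,b_k]$ be the dyadic block of length $2^{K-k}$ that contains $i^*$. Every period has the same menu:

- the null action;
- a *safe* option, with cost $-3/4$ and consumption $\frac12\mathbf 1$;
- for each depth $k$, two *decoys* with cost $-1+k/(8K)$. One uses a unit of each resource in $[1,b_k]$, and the other a unit of each resource in $[a_k,m]$.

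Ties are broken in a fixed order of kind and depth. Two indicators of prefixes or suffixes take at most three joint values, so the VC dimension is one.

Every option earns at most $\frac32g_{i^*}$, and always taking the safe option is feasible. Hence $\mathsf{ALG}^*=-3T/4$. A decoy earns at most $g_{i^*}$, so a feasible policy that never receives the safe option earns at most $T/2$. It suffices to show that this happens with probability at least $1/2$.

Given $\lambda$, write $\lambda[a,b]=\sum_{i=a}^b\lambda_i$, and let $\phi(b)=\min\{\lambda[1,b],2\}$ and $\psi(a)=\min\{\lambda[a,m],2\}$. Call a block $[a,b]$ *light* if
$$\phi(b)-\phi(a-1)<\frac1{8K}\quad\text{and}\quad\psi(a)-\psi(b+1)<\frac1{8K}.$$
Both functions are monotone with values in $[0,2]$, so at most $32K$ blocks of any one depth are not light. If $[a_k,b_k]$ is light, the following two statements hold.

*No decoy of depth $j>k$ is a minimizer.* Suppose the prefix $[1,b_j]$ is one. Comparison with the null action gives $\lambda[1,a_k-1]\le\lambda[1,b_j]\le1$. Lightness then gives $\phi(b_k)<2$, and hence $\lambda[1,b_k]<\lambda[1,b_j]+1/(8K)$. So the prefix of depth $k$ is strictly better. Suffixes are symmetric.

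*The safe option is not a minimizer.* If it were, comparison with the null action would give $\|\lambda\|_1\le3/2$, so $\lambda[a_k,b_k]<1/8$. The two decoys of depth $k$ have total price $\|\lambda\|_1+\lambda[a_k,b_k]$. One of them has Lagrangian value at most $-\frac78+\frac12\|\lambda\|_1+\frac1{16}$, which is less than that of the safe option.

Now simulate the policy, answering its $l$-th query from only the null action and the decoys of depth at most $lr$. In this run, the $l$-th price vector depends on $i^*$ only through its block of depth $(l-1)r$. The block of depth $lr$ is then uniform among $2^r$ possibilities. It fails to be light with probability at most $32K2^{-r}$.

By a union bound, all $N$ of these blocks are light with probability at least $1/2$. On that event the simulated and true runs coincide, and the safe option is never received. ∎

## 6. Robustness to Corruptions and Use of Sampled Predictions

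Suppose now that the types are independent with laws $P_1,\dots,P_T$, and that the benchmark knows these laws. Let $B$ bound $|f+\langle\lambda,v\rangle|$ over all outcomes and all $\lambda\in\Lambda$. Write $\mathrm{TV}$ for total variation distance.

**Theorem 4.** *Let $W=\inf_P\sum_t\mathrm{TV}(P_t,P)$. Without knowing $W$, SR satisfies both bounds of Theorem 1 with $12(B+\mathfrak F_1)W$ added.*

This covers an adversary who replaces i.i.d. types using the period, the current type and fresh randomness. In that case $W$ is at most the expected number of corruptions.

When $W$ is large, a sampled prediction can replace the previous epoch. Suppose we are given independent samples $\hat\theta_t\sim\hat P_t$, independent of the real types. In period $t$, set $S=(\hat\theta_1,\dots,\hat\theta_T)$, $s=t$ and $M=1$ in Algorithm 1. Implement the action that the solver assigns to the current type.

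**Theorem 5.** *For online allocation in the penalized model, this policy has regret at most*
$$9\,\mathfrak R_T+4B\sum_t\mathrm{TV}(\hat P_t,P_t).$$

## 7. Summary

Under stationary input, the cost of long-term constraints is their ordinary Rademacher complexity. Re-solving on random halves attains this cost, and no policy can improve on it by more than a constant factor. Best-response pricing can miss it by the gap between $\sqrt T$ and $T$.

Three limitations remain. SR solves offline problems, which is more expensive than taking gradient steps. The constants in Theorem 2 are far from optimized. Finally, Section 6 covers neither history-dependent corruptions nor errors measured in Wasserstein distance. It would be interesting to know whether additive robustness to history-dependent corruptions is possible when the constraints cannot be learned adversarially.

## Appendix A. Missing Proofs for Section 2

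*Proof of Lemma 1.* Put $\bar c=\mathbb Ec=\mathbb E[c\mid\theta]$ and $\bar x(\theta)=\mathbb E[x\mid\theta]$. By Assumption 1a, this is a static rule. By Jensen's inequality, it does not increase $\mathbb E[f+\langle\lambda,v\rangle]$ for any $\lambda\in\Lambda$. Taking the supremum over $\lambda$ proves the first claim.

For the second, apply the first to a policy's decision in a uniformly random period, and use $\mathbb E\Psi(\sum_tz_t)\ge\Psi(\sum_t\mathbb Ez_t)$. ∎

*Proof of Lemma 2.* (a) Nonnegativity and monotonicity follow from Jensen's inequality. Subadditivity follows by splitting the sum.

For the last inequality, repeat each of $n$ vectors $k=\lfloor N/n\rfloor\ge N/(2n)$ times. A sum of $k$ signs is distributed as a uniform sign times an independent magnitude. That magnitude has mean at least $\sqrt{k/2}$ (Szarek 1976). Jensen's inequality over the magnitudes gives
$$r_N\ge r_{kn}\ge\sqrt{k/2}\,r_n\ge\tfrac12\sqrt{N/n}\,r_n.$$

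(b) The cost coordinate has mean zero. With independent copies $v_j'$,
$$\mathbb E\Phi\Big(\pm\sum_j(v_j-\mathbb Ev_j)\Big)\le\mathbb E\Phi\Big(\sum_j\varepsilon_j(v_j-v_j')\Big)\le2\mathfrak R_n.\qquad∎$$

## Appendix B. Missing Proofs for Section 4

*Proof of Lemma 5.* We first prove a multiplier inequality by the usual layer argument (cf. Ledoux and Talagrand 1991). If $\xi_j\ge0$ are independent of the signs and $\mathbb E\xi_j^4\le b^4$, then
$$\mathbb E\Phi\Big(\sum_{j\le N}\varepsilon_j\xi_jv_j\Big)\le4b\,\mathfrak R_N.\tag{9}$$
Condition on $\xi$, and let $\zeta^4=\frac1N\sum_j\xi_j^4$. The number $n(u)$ of indices with $\xi_j>u$ is at most $N\min\{1,\zeta^4/u^4\}$. Write $\xi_j=\int_0^\infty1\{\xi_j>u\}\,du$. By subadditivity and Lemma 2(a), the conditional expectation is at most
$$\int_0^\infty\mathfrak R_{n(u)}\,du\le2\mathfrak R_N\int_0^\infty\min\{1,\zeta^2/u^2\}\,du=4\zeta\,\mathfrak R_N.$$
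Since $\mathbb E\zeta\le b$, (9) follows.

If $\mathfrak R_N=0$, take all $\sigma_j=0$. Otherwise choose $v_j$ with $\mathbb E\Phi(\sum_j\varepsilon_jv_j)\ge\mathfrak R_N/2$. Let $R_l$ be the value of $\mathbb E\Phi(D)$ when each $\sigma_j$ is an average of $2^l$ independent signs. Such an average has fourth moment at most $3\cdot4^{-l}$, so (9) gives
$$R_l\le6\cdot2^{-l/2}\,\mathfrak R_N\le12\cdot2^{-l/2}R_0.$$
Since $(3/4)^{43}>12\cdot2^{-43/2}$, there is a least $l\le42$ with $R_{l+1}\le\frac34R_l$. We use this $l$.

Part (a) holds with $\alpha=\frac12(3/4)^{42}$, by the minimality of $l$. Part (b) holds because $\mathbb E\Phi(D+D')=2R_{l+1}$.

For (c), let $N_j$ count the occurrences of index $j$, so that $Y-kD=\sum_j(N_j-k)\sigma_jv_j$. The binomial variable $N_j$ has $\mathbb E(N_j-k)^4\le k+3k^2\le4k^2$. The $\sigma_j$ are symmetric, so (9) applies with $\xi_j=|N_j-k|\,|\sigma_j|$ and $b=\sqrt{2k}$. ∎

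*Proof of the first-stage term in Theorem 2.* Let $N=64T$. Choose $u_1,\dots,u_N\in\mathcal U$ that attain at least $\mathfrak F_N/2$ in the definition of $\mathfrak F_N$, and draw hidden uniform signs $\sigma_j$. A type is $(j,\sigma_j)$ with $j$ uniform, and its outcome is $(\sigma_j\langle u_j,c\rangle,0)$.

On average over $\sigma$, a policy that knows the signs pays at most $-\mathfrak F_N/(2N)$ per period. For a policy that does not, the unseen signs have conditional mean zero, so it pays at least $-\mathfrak F_T/N$ per period. Lemma 2(a) gives $\mathfrak F_N\ge4\mathfrak F_T$. The average regret is therefore at least $\mathfrak F_T/64$. ∎

*Proof of Corollary 2.* The upper bound follows from Corollary 1 and $|f|\le1$.

For the lower bound, let $n=\min\{\lfloor d/2\rfloor,T\}$, and group $2n$ shattered patterns into pairs $g^{j,+},g^{j,-}$. For each $\eta\in\{\pm1\}^n$, choose a resource on which $g^{j,\pm}=(1\pm\eta_j)/2$ for all $j$. Give these resources $\beta_i=1/4$. Give all others $\beta_i=1$, so that they never bind and can be ignored.

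On the chosen resources, let $\Phi$ be the maximum coordinate, and let $\mathcal V$ be the convex hull of the vectors $\pm(\eta_j)_\eta$. Then $\mathfrak R_n=n$, so Lemma 2(a) gives $\mathfrak R_T\ge\frac12\sqrt{nT}$. Take the hedging instance from the proof of Theorem 2. Its outcomes satisfy $|f|\le1$ and $\|v\|_\infty\le1$.

We turn it into a packing instance. For each outcome $(f,v)$ of a type, each $b\in[-1,1]$ and each activity level $\omega\in[0,1]$, offer an option with
$$\text{cost}=\frac\omega8(f-4-b),\qquad\text{consumption}=\frac\omega8\big((2+b)\mathbf 1+v\big).$$
The consumption equals $\frac\omega4\cdot\frac{\mathbf 1+v}2+\frac{\omega(1+b)}4\cdot\frac{\mathbf 1}2$. It is therefore realized by a convex combination of $\mathbf 0$ and the patterns $g^{j,\pm}$. Passing to the convex hull of the menu adds only dominated options, because the hedging cost is convex.

On a feasible path, adding $\max_i\sum_tg_{t,i}-T/4\le0$ to the total cost shows that
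$$\text{total cost}\ge\frac18\Big[\sum_t\omega_t(f_t-2)+\Phi\Big(\sum_t\omega_tv_t\Big)\Big]-\frac T4.$$
Raising $\omega_t$ to $1$ cannot increase the bracket, because $f_t-2+\|v_t\|_\infty\le0$. Hence
$$\text{total cost}\ge\frac18\Psi\Big(\sum_tz_t\Big)-\frac T2.\tag{10}$$

Conversely, given a policy for the penalized instance, let $y_t=\sum_{t'\le t}v_{t'}$. Choose $\omega_t=1$ and $b_t=\Phi(y_{t-1})-\Phi(y_t)\in[-1,1]$. The total use of resource $i$ is $\frac18(2T-\Phi(y_T)+y_{T,i})\le T/4$, and (10) holds with equality.

The two benchmark values are thus related by equality in (10). It follows that a packing policy with regret $\Delta$ yields a penalized policy with regret at most $8\Delta$. Theorem 2 gives $\Delta=\Omega(\sqrt{nT})$ for some $P$. ∎

## Appendix C. Missing Proofs for Section 6

Both proofs use the seminorm $\|(f,v)\|=\sup_{\lambda\in\Lambda}|f+\langle\lambda,v\rangle|$, in which $\Psi$ is $1$-Lipschitz. For a fixed decision rule, changing the law of the type by $w$ in total variation moves the mean outcome by at most $2Bw$.

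*Proof of Theorem 4.* Fix $P$, and let $w_t=\mathrm{TV}(P_t,P)$ and $W_P=\sum_tw_t$. Define $\mathsf{opt}$ and $\mu_k$ with the current type drawn from $P$. Then $\Psi(\mu_k)\ge\mathsf{opt}$ still holds. Let $W_S$ be the sum of $w_t$ over the periods listed in $S$. The proof of Theorem 1 changes in four places.

1. In Lemma 3, inequality (3) uses only independence. Each $s\notin J$ changes its term in (2) by at most $2Bw_s$. Each $s\in J$ adds at most $2Bw_s$ to (4). The lemma's bound grows by at most $4BW_S/n$.
2. In Lemma 4, inequality (5) holds for every list. Given $s$, the laws of $S'$ and $S$ differ by $w_s$, and $|H(\delta_s)|\le2\mathfrak F_1$. The lemma's bound grows by at most $4\mathfrak F_1W_S/n$.
3. Within epoch $k$, the outcomes are conditionally independent, with means within $2Bw_t$ of $\mu_k$. Centering $X_{k,t}$ at these means costs at most $2BW_P$ in total.
4. For any policy, replace the law of $\theta_t$ by $P$ in each $\mathbb Ez_t$ separately. Lemma 1 then gives $\mathsf{ALG}^*\ge T\cdot\mathsf{opt}-2BW_P$.

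An epoch has at most $2n$ periods, and each period appears in at most one list $S$. The first two changes therefore cost at most $8(B+\mathfrak F_1)W_P$ in total. Add the other two and take the infimum over $P$. ∎

*Proof of Theorem 5.* Let $\hat W=\sum_t\mathrm{TV}(\hat P_t,P_t)$, and fix any policy $\pi'$. Let $z_s'$ be the outcome of applying its period-$s$ rule to $\hat\theta_s$, with an independent copy of the real history for each $s$. These outcomes are independent, and
$$\Psi\Big(\sum_s\mathbb Ez_s'\Big)\le\mathsf{ALG}(\pi')+2B\hat W.$$
They are feasible in (1), since there is no first stage. Write $1\{s\in J\}=(1-\varepsilon_s(J))/2$. Lemma 2(b) and the definition of $\mathfrak R_T$ give
$$2\,\mathbb E\,\mathbb E_J\mathsf{val}(J;S)\le\mathbb E\Psi\Big(\sum_sz_s'\Big)+\mathfrak R_T\le\mathsf{ALG}(\pi')+2B\hat W+3\mathfrak R_T.$$

Given $S$, the algorithm's outcomes are independent. Their total mean is within $2B\hat W$ of $2\,\mathbb E_J\sum_{s\notin J}\bar y_s(J)$. By Lemma 2(b) and (3), the algorithm pays at most
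$$2\mathfrak R_T+2B\hat W+2\,\mathbb E\,\mathbb E_J\mathsf{val}(J;S)+4\mathfrak R_T\le\mathsf{ALG}(\pi')+9\mathfrak R_T+4B\hat W.$$
Taking the infimum over $\pi'$ completes the proof. ∎
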